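# Thresholding Is Universal for Online Active Linear Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner watches $n$ Gaussian covariate vectors arrive and may buy $k$ labels, generated by a linear model. We determine which selection rules it needs and how much they can gain, simultaneously for all dimensions, parameter sets and bounded losses. Every online learner can be simulated in total variation by one that only thresholds weighted norms and buys $(1+\varepsilon)k$ labels. It can also be simulated, in polynomial time, from $(1+\varepsilon)\phi(n/k)k$ passive labels, where $\phi(r)\sim2\log r$ is the gain of thresholding in dimension one. Both bounds carry an additive term polylogarithmic in $n$, and neither depends on the dimension. The factor $\phi(n/k)$ is optimal. We also give exact simulations for all $n$ and $k$, including for pool-based learners.

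## 1 Introduction

In online active regression, covariates arrive one at a time and the learner must decide at once whether to pay for the outcome. Riquelme, Johari and Zhang [13] proposed to label a point when its weighted norm exceeds a threshold. For Gaussian covariates in $\mathbb R^d$ and $k\gg d$, this reduces the error of least squares by a factor of order $1+2\log(n/k)/d$.

Their main interest was in high-dimensional models, where labels are fewer than covariates. There they gave a two-stage method, which finds a sparse support with the Lasso and then thresholds on it. Their lower bound does not cover this regime. When $k<d$ the information matrix is singular, and a learner might exploit sparsity or other structure through rules that look nothing like thresholds. Two questions remain. Is thresholding still the right way to select? How much can selection gain when the model has structure?

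We answer both questions for Gaussian covariates. We compare entire experiments in the sense of Blackwell and Le Cam [2, 9], so the answers apply equally to prediction, support recovery, testing and confidence sets.

First, thresholding is universal. Whatever an online learner observes can be reproduced by a learner that thresholds adaptively weighted norms, with essentially the same budget and stream (Theorem 3.2).

Second, the largest possible value of an active label is $\phi(n/k)$ passive labels, the value it has in dimension one (Theorems 3.3 and 4.1). For instance, labeling one point in a hundred can asymptotically save a factor of at most $\phi(100)\approx8.45$. The simulation is efficient, so computational as well as statistical lower bounds pass from passive to active learning.

Third, at the price of a constant factor, the simulation can be made exact for all $n$ and $k$. This version also covers learners that see the whole pool in advance (Theorem 3.4).

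The closest earlier results come from optimal design. Wynn [15] and Fedorov [4] showed that threshold rules optimize concave criteria of the population information matrix, and Pronzato and Wang [12] attain this optimum online for fixed $d$ and $k\to\infty$. Hansen and Torgersen [5] compare fixed normal designs through their matrices $\mathbf X^T\mathbf X$. Matrix concentration connects these two theories, but only when $k\gtrsim d$. We show that the population matrix governs the comparison in every dimension, even under adaptive selection.

In high dimensions, earlier work treats particular quantities, such as sparse estimation error under adaptive sensing [1] or the spectrum of an adaptively selected design [11]. Bounding pairwise divergences carries Fano-type arguments over to active learners, but it does not give a simulation.

Our proof uses hypercontractivity to show that a random subspace samples a set evenly, an idea we take from Klartag and Regev [8]. Combining old samples into new ones is familiar from learning parities [10], random rotations appear in average-case reductions [3], and black-box emulation of interactive learners was studied in [14]. The new ingredient is a reusable reservoir of labeled points, through which two designs with equal second moments can be exchanged almost one for one.

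Section 2 defines the problem. Section 3 gives the algorithm and main results, Section 4 gives lower bounds, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem Definition

Covariates are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ known and nonsingular. Labels are $Y=X^T\beta+\sigma\xi$, with independent standard normal noise $\xi$ and $\sigma>0$. Our statements hold for all $\beta\in\mathbb R^d$, so we may whiten and assume $X\sim\gamma:=\mathcal N(0,I_d)$.

An **online $(n,k)$-learner**, where $1\le k\le n$, chooses at each time $t\le n$ a measurable set $A_t$. The choice may depend on its random seed and on all earlier covariates and observed labels. It then sees $X^t$, and receives $Y^t$ if $X^t\in A_t$. After $k$ labels, $A_t=\emptyset$. Its **transcript** consists of the seed, all covariates, and the observed labels.

A **thresholding learner** uses only the empty set and sets $\{x:x^TBx\ge\Gamma^2\}$ with $B\succeq0$. This is the rule of [13], with the weights and their axes allowed to adapt.

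A **pool $(n,k)$-learner** sees all $n$ covariates first, and then adaptively labels $k$ distinct ones. A **passive sample** is an independent labeled pair with $X\sim\gamma$.

A procedure **$\delta$-simulates** a learner if it does not depend on $(\beta,\sigma)$ and, for every $(\beta,\sigma)$, its output is within total variation distance $\delta$ of the learner's transcript.

For $\gamma(A)>0$, write
$$\gamma_A=\gamma(\cdot\mid A),\qquad S(A)=\mathbb E_{\gamma_A}XX^T,\qquad v(A)=\max\{1,\lambda_{\max}(S(A))\}.$$
For $r\ge1$ and $Z\sim\mathcal N(0,1)$, define
$$\phi(r)=\mathbb E[Z^2\mid Z^2\ge\theta],\qquad\text{where }\mathbb P(Z^2\ge\theta)=1/r .$$
Then $\phi(1)=1$, and $\phi(r)\sim2\log r$ as $r\to\infty$. Densities and norms of functions are taken with respect to standard Gaussian measure. The letter $C$ denotes universal constants.

## 3 Algorithm and Main Results

We store labeled pairs as the rows of a matrix. Call the stored rows *sealed* if their noises are i.i.d. $\mathcal N(0,\sigma^2)$, conditionally on all covariates, all coin tosses, and all labels read so far. The following operations keep rows sealed, provided they are chosen without reading the stored labels:

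- appending a new labeled pair, or discarding a row;
- multiplying the covariate matrix and the label vector by the same orthogonal matrix;
- removing one row and reading its label.

Our simulators use only these operations. A removed row therefore always has a correctly distributed label, and we only need to control the law of the covariates.

### 3.1 Exchange Algorithm

Let $f$ be a probability density of two rows $(x_1,x_2)$. For an $M\times d$ matrix $\mathbf X$, define
$$J(f)=\mathbb E_f[x_1x_1^T+x_2x_2^T],\qquad F(\mathbf X)=\mathbb E_O\,f\big((O\mathbf X)_1,(O\mathbf X)_2\big),$$
where $O$ is a Haar orthogonal $M\times M$ matrix. Let $F_i$ be the marginal density of the first $i$ rows under $F$, with $F_0=1$. Define $F'$ and $F_i'$ in the same way from a second density $f'$.

> **Algorithm 1: Exchange$(f'\to f)$.** The input is $M$ sealed rows. Set $\eta=\varepsilon/M$.
>
> 1. *Mix.* Apply a Haar orthogonal matrix, obtaining rows $x_1',\dots,x_M'$.
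> 2. *Repair.* For $i=1,\dots,M$, put
> $$\rho(x)=\frac{F_i(x_{<i},x)}{F_{i-1}(x_{<i})},\qquad \rho'(x)=\frac{F'_i(x'_{<i},x)}{F'_{i-1}(x'_{<i})}.$$
> Let $a$ be $(\rho-\eta)/\rho'$ clipped to $[1-4\eta,1]$. With probability $a(x_i')$ set $x_i=x_i'$. Otherwise let $x_i$ be a fresh passive sample.
> 3. *Extract.* Let $\mathbf X$ have rows $x_i$. Draw $O$ with density $f((O\mathbf X)_1,(O\mathbf X)_2)/F(\mathbf X)$ relative to Haar measure, and return $O\mathbf X$.

If a denominator vanishes, the simulation stops with an arbitrary output.

**Lemma 3.1.** *Let $\varepsilon\in(0,1)$, let $K\ge4$ be an even integer, and let $M\ge CK^8/\varepsilon^2$. Suppose that*
$$\|f\|_2^2\le e^K,\qquad \|f'\|_2^2\le e^K,\qquad\|J(f)-J(f')\|_F\le e^{-K}.$$
*If the input of Algorithm 1 has density $f'(x_1,x_2)$ relative to $\gamma^{M}$, then its output is within total variation distance $CMe^{-K}$ of the law with density $f(x_1,x_2)$. On every input, each row is replaced with conditional probability at most $4\varepsilon/M$.*

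Thus an exchange costs at most $4\varepsilon$ passive samples on average, and it returns the other $M-2$ rows ready for reuse.

### 3.2 Main Theorems

Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log(8n/\delta)$. The constant $C_\varepsilon$ is polynomial in $1/\varepsilon$ and depends on nothing else.

**Theorem 3.2 (Thresholding is universal).** *In every dimension, every online $(n,k)$-learner is $\delta$-simulated by a thresholding $(n+m_0,k+m_0)$-learner, where*
$$m_0\le\varepsilon k+C_\varepsilon\Lambda^8 .$$

The simulating learner labels its first $m_0$ points and thresholds afterwards, so it has the two-stage form of the sparse algorithm in [13].

**Theorem 3.3 (The value of selection).** *In every dimension, every online $(n,k)$-learner is $\delta$-simulated from*
$$m\le(1+\varepsilon)\,\phi(n/k)\,k+C_\varepsilon\Lambda^8$$
*passive samples. If $v(A_t)\le v$ whenever $\gamma(A_t)>0$, then $\phi(n/k)$ may be replaced by $v$. For fixed $\varepsilon$, the simulator runs in time polynomial in $n$, $d$ and $1/\delta$, given membership tests for the sets $A_t$.*

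Running time is measured in real arithmetic, with Gaussian sampling, elementary functions and eigendecompositions available. A membership test amounts to rerunning one step of the learner.

The additive terms are negligible when $\Lambda=o(k^{1/8})$. The next theorem has no such restriction.

**Theorem 3.4 (Exact simulation).** *For all $d$, $n$ and $k$, every online $(n,k)$-learner is $0$-simulated from an expected number of at most $Ck\log(en/k)$ passive samples. Every pool $(n,k)$-learner is $0$-simulated from an expected number of at most $Ck\log(en)$.*

By Markov's inequality, a fixed sample $1/\delta$ times as large gives a $\delta$-simulation.

### 3.3 Sparsity and Computation

Applying the learner's decision rule to the simulated transcript gives the following two corollaries.

**Corollary 3.5.** *For any loss with values in $[0,1]$, the risk of any online learner is matched to within $\delta$, at every $(\beta,\sigma)$, by the procedures of Theorems 3.2 and 3.3. In particular, passive minimax and Bayes lower bounds at sample size $m$ hold, up to $\delta$, for online $(n,k)$-learners.*

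**Corollary 3.6.** *Suppose a polynomial-time online learner solves a regression task over some class of known covariances, using $k$ labels from a stream of length $\mathrm{poly}(d)$. Then a polynomial-time passive algorithm solves it from $O(k\log d+\log^8d)$ samples, with failure probability larger by at most $1/d$.*

The sparse guarantee of [13] needs the Lasso's incoherence condition. One might hope that selection could remove such conditions by improving the design. By Corollary 3.6, an efficient online learner with $\mathrm{poly}(s,\log d)$ labels for $s$-sparse regression under every known $\Sigma$ exists only if an efficient passive one does. The passive problem is studied in [7].

Theorem 3.3 also evaluates individual rules. For the unweighted threshold of [13], $S(A)$ is a multiple of $I$. Lemma B.2 then gives $v(A)=1+O(\sqrt{L/d}+L/d)$, where $L=\log(n/k)$. If $L=o(d)$ and $\log n=o(k^{1/8})$, its data are worth at most $(1+o(1))k$ passive labels, whichever estimator is applied. In this regime, a gain requires unequal weights.

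### 3.4 Idea of the Proofs

Random rotation removes the odd Hermite components of $f$ and shrinks the component of degree $\ell$ by about $M^{-\ell/4}$. Consequently, up to powers of $K$,
$$\rho(x)=1+h(x)/M+O(M^{-3/2}),$$
where the quadratic $h$ depends only on $J(f)$. If $J(f)=J(f')$, the terms of order $1/M$ cancel. Replacing each row with probability $\varepsilon/M$ then corrects what is left.

For Theorem 3.2, we replace $A_t$ by a threshold set with the same measure and a larger second moment, and exchange each selected point. For Theorem 3.3, we mix $\gamma_{A_t}$ with a dummy law so that the second moment becomes $I$. The weight of $\gamma_{A_t}$ in this mixture can be almost $1/v(A_t)$, and each draw from the mixture costs about one passive sample.

## 4 Lower Bound

The quantity $v(A)$ is the exact value of a selection rule.

**Theorem 4.1.** *Let $k\to\infty$, and let $d$ and $A\subseteq\mathbb R^d$ vary arbitrarily subject to $\log(1/\gamma(A))=o(\sqrt k)$. If $m$ passive samples $o(1)$-simulate $k$ independent labeled draws from $\gamma_A$, then*
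$$m\ge(1-o(1))\,v(A)\,k .$$

The set $A=\{x:x_1^2\ge\theta\}$ of measure $k/n$ has $v(A)=\phi(n/k)$. A learner using it collects at least $k-k^{2/3}$ labels with probability tending to one. Together with Theorem 3.3, this gives:

**Corollary 4.2.** *If $k\to\infty$ and $\log n=o(k^{1/8})$, then $(1+o(1))\phi(n/k)k$ passive samples are necessary and sufficient to $o(1)$-simulate every online $(n,k)$-learner. This holds in every dimension.*

The Gaussian assumption cannot be weakened to independent symmetric subgaussian coordinates.

**Proposition 4.3.** *Let $k\ge16$ and $n=2^jk$ with $j\ge1$. If covariates are uniform on $\{\pm1\}^d$ and $d$ is sufficiently large, some online $(n,k)$-learner cannot be $1/4$-simulated from $n/10$ passive samples.*

## 5 Conclusion

For Gaussian linear regression, the first-order value of a selection rule depends only on its second-moment matrix, even with far fewer labels than dimensions. Adaptive thresholding therefore suffices for every task, and no structural assumption raises the label saving above its one-dimensional value.

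We have not optimized the additive terms, which are large. Polynomial running time is claimed only for Theorem 3.3. We leave open whether $\log(en)$ can be replaced by $\log(en/k)$ for adaptive pool learners.

# Appendix

## A Proof of Lemma 3.1

Write $g^{(\ell)}$ for the degree-$\ell$ Hermite component of $g$. We use three standard facts [6, Chapters 4 and 5].

- **(H1)** $\|g^{(\ell)}\|_q\le(q-1)^{\ell/2}\|g^{(\ell)}\|_2$ for $q\ge2$.
- **(H2)** $\sum_\ell s^\ell\|g^{(\ell)}\|_2^2\le\|g\|_{1+s}^2$ for $s\in[0,1]$.
- **(H3)** If $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $D$, then $\mathbb E\,g^{(\ell)}(\zeta)g^{(\ell)}(\zeta')\le\|D\|_{\rm op}^\ell\|g^{(\ell)}\|_2^2$.

Also, a coordinate $r$ of a uniform unit vector in $\mathbb R^M$ satisfies
$$\mathbb E r^{\ell}\le(\ell-1)!!\,M^{-\ell/2}\quad(\ell\text{ even}),\qquad\mathbb Ee^{sr}\le e^{s^2/(2M)}.\tag{1}$$

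**Step 1: the Hermite components of $F$.** Let $U$ be the first two rows of $O$, and let $U'$ be an independent copy. Then $F^{(\ell)}=\mathbb E_Uf^{(\ell)}(U\mathbf X)$. This vanishes for odd $\ell$, because $U$ and $-U$ have the same law.

For even $\ell\ge2$, apply (H3). Each of the four entries of $UU'^T$ is distributed as $r$, so Minkowski's inequality and (1) give
$$\|F^{(\ell)}\|_2^2\le\mathbb E\|UU'^T\|_{\rm op}^\ell\;\|f^{(\ell)}\|_2^2,\qquad\mathbb E\|UU'^T\|_{\rm op}^\ell\le(4\ell/M)^{\ell/2}.$$
By Jensen's inequality, $\mathbb Ef^{1+1/K}\le(\mathbb Ef^2)^{1/K}\le e$. Hence (H2) gives $\|f^{(\ell)}\|_2\le eK^{\ell/2}$, and
$$K^{\ell/2}\|F^{(\ell)}\|_2\le e\,(4\ell K^4/M)^{\ell/4}.\tag{2}$$
Since $\|UU'^T\|_{\rm op}\le1$, we also have
$$\sum_{\ell>K}\|F^{(\ell)}\|_2^2\le(4K/M)^{K/2}e^K\le e^{-2K}.$$

Under $F$, each row has second moment $I+(J(f)-2I)/M$, and $\mathbb E x_ix_j^T=0$ for $i\ne j$. These moments determine the quadratic component:
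$$F^{(2)}=H:=\frac1M\sum_ih(x_i),\qquad h(x)=\tfrac12\langle J(f)-2I,\ xx^T-I\rangle .$$
We can therefore write
$$F=1+H+P+R,\qquad P=\sum_{4\le\ell\le K}F^{(\ell)},\qquad\|R\|_2\le2e^{-K}.$$
The density $F'$ has such a decomposition with the *same* $H$. Indeed, $F'^{(2)}-H$ has norm $\|J(f)-J(f')\|_F/\sqrt{2M}\le e^{-K}$, and we include it in the remainder.

**Step 2: the conditional densities.** A subscript $i$ denotes conditional expectation under $\gamma^M$ given the first $i$ rows. By (2), (H1) and $\|h\|_2=\sqrt M\|H\|_2$,
$$\|h\|_K\le CK^2,\qquad\|H+P\|_K\le CK^2/\sqrt M .$$
The function $F^{(\ell)}$ is symmetric in the rows, and each of its Hermite terms involves at most $\ell$ rows. The terms involving row $i$ therefore carry at most a fraction $\ell/M$ of its squared norm. Using (H1) and (2) again,
$$\|P_i-P_{i-1}\|_K\le e\sum_{4\le\ell\le K}\sqrt{\ell/M}\,(4\ell K^4/M)^{\ell/4}\le CK^4M^{-3/2}.$$

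Put
$$\nu=1+h/M,\qquad W=H_{i-1}+P_{i-1},\qquad V=P_i-P_{i-1}-h(x_i)W/M.$$
Then $F_{i-1}=1+W+R_{i-1}$, and
$$F_i-\nu(x_i)F_{i-1}=V+R_i-R_{i-1}-h(x_i)R_{i-1}/M .$$
Since $h(x_i)$ and $W$ are independent, $\|V\|_K\le CK^4M^{-3/2}$. The assumption on $M$ now gives $\|V\|_K\le\eta/(4e)$, and makes both $\|W\|_K$ and $\|h/M\|_K$ at most $1/(2e)$.

For any random variable $G$ with $\|G\|_K\le b/e$, we have $\mathbb E(|G|-b)_+\le b^{1-K}\mathbb E|G|^K\le be^{-K}$. Consequently,
$$\mathbb E_\gamma\Big(|F_i-\nu(x_i)F_{i-1}|-\tfrac\eta2F_{i-1}\Big)_+\le\mathbb E\big(|V|-\tfrac\eta4\big)_++\mathbb E\big(|W|-\tfrac12\big)_++C\|R\|_2\le Ce^{-K}.\tag{3}$$
The same bound holds for $F'$. Likewise, $\mathbb E_\gamma(|\nu-1|-\frac12)_+\le e^{-K}$.

**Step 3: the algorithm.** After mixing, the rows have density $F'$. Given the past, the repaired row $x_i$ has density $a\rho'+1-\int a\rho'\,d\gamma$. Its total variation distance from $\rho$ is at most
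$$e_i:=\int|a\rho'-(\rho-\eta)|\,d\gamma .$$
Let $\alpha=(|\rho-\nu|-\eta/2)_+$ and $\alpha'=(|\rho'-\nu|-\eta/2)_+$. The integrand is zero unless clipping occurs. In the two clipping cases it equals, respectively,
$$\rho-\eta-\rho'\le\alpha+\alpha',\qquad(1-4\eta)\rho'-\rho+\eta\le\alpha+\alpha'+4\eta(\tfrac12-\nu).$$
Hence
$$e_i\le\int\big[\alpha+\alpha'+(|\nu-1|-\tfrac12)_+\big]\,d\gamma .$$

Consider an idealized repair that alters $x_i$, with conditional probability at most $e_i$, so that it has density exactly $\rho$. In this process $\mathbf X$ has density $F$ and $\mathbf X'$ has density $F'$. The expectations of $\int\alpha\,d\gamma$ and $\int\alpha'\,d\gamma$ are thus bounded by (3). The real and idealized repairs agree until the first alteration, so they differ with probability at most $\sum_i\mathbb Ee_i\le CMe^{-K}$.

Finally, if $\mathbf X$ has density $F$, then the pair $(O,\mathbf X)$ in the extraction step has density $f((O\mathbf X)_1,(O\mathbf X)_2)$. By rotation invariance of $\gamma^M$, the output $O\mathbf X$ has density $f(x_1,x_2)$. The bound on replacements follows from the clipping. ∎

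## B Two Lemmas on Second Moments

The first lemma is a form of the classical optimality condition for bounded designs [4, 15].

**Lemma B.1.** *If $\gamma(A)=p>0$, there is a set $A'=\{x:x^TBx\ge\Gamma^2\}$ with $B\succeq0$, $\gamma(A')=p$ and $S(A')\succeq S(A)$.*

*Proof.* The set
$$\mathcal S=\{p^{-1}\mathbb E[w(X)XX^T]:0\le w\le1,\ \mathbb Ew=p\}$$
is convex, and it is compact by weak-* compactness. The game with payoff $\langle B,S'-S(A)\rangle$, maximized over $S'\in\mathcal S$ and minimized over $B\succeq0$ of trace one, has a saddle point $(B,S')$. Its value is $\lambda_{\min}(S'-S(A))$, which is nonnegative because $S(A)\in\mathcal S$.

Moreover, $S'$ maximizes $\langle B,\cdot\rangle$ on $\mathcal S$, and $X^TBX$ has no atoms. By the Neyman–Pearson lemma, the corresponding $w$ is the indicator of a set $\{x^TBx\ge\Gamma^2\}$. Taking the optimal $B$ of least Frobenius norm makes the choice measurable. ∎

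Let $\psi=\log\cosh$. This function is even and convex, so $\Delta\mapsto\operatorname{Tr}\psi(\Delta)$ is convex on symmetric matrices. Concavity of $\tanh$ on $[0,\infty)$ gives $\psi(ca)\le c^2\psi(a)$ for $c\ge1$.

**Lemma B.2.**

*(a) If $\gamma(A)=p>0$, then $\operatorname{Tr}\psi(S(A)-I)\le8\log(1/p)$. In particular, $v(A)\le2+8\log(1/p)$.*

*(b) If $\Delta\succeq-(1-\kappa)I$ with $\kappa\in(0,1]$, there is a positive density $g_\Delta$ with second moment $I+\Delta$ and $\log\|g_\Delta\|_2^2\le(2/\kappa)\operatorname{Tr}\psi(\Delta)$.*

*Proof.* (a) Let $1+a_j$ be the eigenvalues of $S(A)$. The centered Gaussian maximizes entropy for a given second moment, so
$$\log(1/p)=\mathrm{KL}(\gamma_A\|\gamma)\ge\tfrac12\sum_j\big(a_j-\log(1+a_j)\big).$$
Now use $a-\log(1+a)\ge\frac14\min(a^2,|a|)\ge\frac14\psi(a)$. The bound on $v(A)$ follows from $\psi(a)\ge a-\log2$.

(b) Take a product law in an eigenbasis of $\Delta$. For an eigenvalue $a\ge0$, use the equal mixture of $\mathcal N(\pm\sqrt a,1)$, whose density has squared norm $\cosh a$. For $a<0$, use $\mathcal N(0,1+a)$. Its squared norm is $(1-a^2)^{-1/2}$, with logarithm at most $a^2/(2\kappa)\le2\psi(a)/\kappa$. ∎

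## C Proof of Theorem 3.2

In this section and the next we prove the bounds with $C\varepsilon$ in place of $\varepsilon$. Set
$$K=2\lceil C_0\Lambda/\varepsilon^3\rceil,\qquad M=\lceil CK^8/\varepsilon^2\rceil\le C_\varepsilon\Lambda^8,$$
where $C_0$ is a large universal constant. Replace $A_t$ by $\emptyset$ whenever $\gamma(A_t)<e^{-\Lambda}$. This changes the transcript with probability at most $ne^{-\Lambda}=\delta/8$.

**The simulator.** Label the first $m_0$ points, using threshold zero, and store them unread as a supply of passive samples. Move $M-1$ of them into a reservoir. Then run a virtual copy of the given learner.

At virtual time $t$, let $A=A_t$ and $p=\gamma(A)$. Take $A'$ from Lemma B.1, or $A'=\emptyset$ if $p=0$, and apply this threshold to the next real point.

If the point is rejected, give the virtual learner a synthetic unlabeled draw from $\gamma_{A^c}$.

If it is accepted, place it in front of the reservoir and run Exchange with
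$$f'=\frac{\mathbf 1_{A'}(x_1)}p,\qquad f=\frac{\mathbf 1_A(x_1)}p\,\big(1-\varepsilon+\varepsilon g_\Delta(x_2)\big),\qquad\Delta=\frac{S(A')-S(A)}\varepsilon\succeq0 .$$
Remove the first output row and give it, with its label, to the virtual learner. Keep the second row with probability $(1-\varepsilon)/(1-\varepsilon+\varepsilon g_\Delta(x_2))$, and otherwise replace it by a passive sample.

Real and virtual acceptances coincide, so at most $m_0+k$ labels are bought.

**The hypotheses of Lemma 3.1.** We have $J(f)=S(A')+I=J(f')$. By convexity and Lemma B.2(a),
$$\operatorname{Tr}\psi(\Delta)\le\frac2{\varepsilon^2}\Big(\operatorname{Tr}\psi(S(A')-I)+\operatorname{Tr}\psi(S(A)-I)\Big)\le\frac{32\Lambda}{\varepsilon^2}.$$
By Lemma B.2(b), both squared norms are at most $\exp(\Lambda+64\Lambda/\varepsilon^2)\le e^K$.

**Accumulation of errors.** Suppose first that the supply is unlimited. Because rows are sealed, the virtual history, the number of second rows replaced, and the reservoir covariates form a Markov chain. Define an ideal chain in which every exchange returns an independent draw from its target law. In the ideal chain:

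- the virtual transcript has the correct law;
- each second row is replaced with conditional probability $\varepsilon$, and ends up with law $\gamma$ in either case;
- the reservoir is standard Gaussian and independent of the rest of the state.

By Lemma 3.1, one real step applied to the ideal law gives the next ideal law up to an error $CMe^{-K}$. Markov kernels contract total variation, so the final error is at most $CnMe^{-K}\le\delta/8$.

**The supply.** The number of repair replacements is dominated by $\mathrm{Bin}(kM,4\varepsilon/M)$. In the ideal chain, the number of second rows replaced is dominated by $\mathrm{Bin}(k,\varepsilon)$. By Chernoff's bound and the comparison above, a supply of $m_0=\lceil M+10\varepsilon k+C\Lambda\rceil$ runs out with probability at most $3\delta/8$. The errors sum to less than $\delta$. ∎

## D Proof of Theorem 3.3

**The simulator.** Keep a reservoir of $M$ passive samples, and run the learner on synthetic covariates. When it accepts a point, discard that point and produce a labeled substitute with law $\gamma_A$, where $A=A_t$ and $p=\gamma(A)$. For this purpose put
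$$\lambda=(1+\varepsilon)v(A),\qquad\Delta=-\frac{S(A)-I}{\lambda-1},\qquad f(x_1,x_2)=\frac{\mathbf 1_A(x_1)}{\lambda p}+\Big(1-\frac1\lambda\Big)g_\Delta(x_1).$$
Then $\Delta\succeq-I/(1+\varepsilon)$ and $\lambda-1\ge\varepsilon$. Lemma B.2 gives $\|f\|_2^2\le\exp(32\Lambda/\varepsilon^3)\le e^K$. Also $J(f)=2I$, so Lemma 3.1 applies with $f'=1$.

A *round* runs Exchange$(1\to f)$, removes the first row $x_1$, and refills the reservoir with one passive sample. The removed row is given to the learner with probability $\mathbf 1_A(x_1)/(\lambda pf)$. Otherwise it is discarded unread, and another round begins.

Define the ideal chain as in Appendix C. In it, the number of rounds per acceptance is geometric with mean $\lambda$, and the delivered row has law $\gamma_A$.

**The number of rounds.** We work in the ideal chain. Let $I_t$ indicate acceptance at time $t$, and put $p_t=\gamma(A_t)$. Choose $\theta$ with $\mathbb P(Z^2\ge\theta)=k/n$, and let $\mu=\mathbb E(Z^2-\theta)_+$. Then
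$$k\theta+n\mu=k\,\phi(n/k).$$
For every unit vector $w$, we have $\mathbb E_{\gamma_{A_t}}(w^TX)^2\le\theta+\mu/p_t$. Since also $1\le\theta+\mu$, it follows that $v(A_t)\le\theta+\mu/p_t$. Therefore $D_t=I_t(v(A_t)-\theta)_+$ has conditional mean at most $\mu$, and
$$\sum_tI_tv(A_t)\le k\theta+\sum_tD_t .$$

By Lemma B.2(a), all $D_t$ and all values of $\lambda$ are at most $\bar\lambda=4+16\Lambda$. Put $s=\varepsilon/(2\bar\lambda)$. Conditionally on the past, $\mathbb Ee^{sD_t}\le e^{(1+\varepsilon)s\mu}$. A geometric variable $G$ with mean $\lambda$ satisfies
$$\mathbb Ee^{sG}=\frac1{1-\lambda(1-e^{-s})}\le e^{(1+\varepsilon)s\lambda}.$$
Apply Markov's inequality to the two resulting exponential supermartingales. Except with probability $2e^{-\Lambda}\le\delta/4$, the total number of rounds is at most
$$N=\big\lceil(1+\varepsilon)^3k\,\phi(n/k)+C\Lambda^2/\varepsilon\big\rceil .$$
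If $v(A_t)\le v<\phi(n/k)$ throughout, use $\sum_tI_tv(A_t)\le kv$ instead.

Stop the real simulator after $N$ rounds. As in Appendix C, it is within $CNMe^{-K}$ of the stopped ideal chain. This is at most $\delta/8$, since $k\phi(n/k)\le n$.

The simulator uses at most $M+N$ passive samples besides repair replacements, whose number is dominated by $\mathrm{Bin}(NM,4\varepsilon/M)$. The total exceeds $M+(1+8\varepsilon)N+C\Lambda$ with probability at most $\delta/8$. This proves the sample bound, with total error at most $5\delta/8$.

**Running time.** We replace all integrals by averages over synthetic covariates, which need no labels. The truncation of small sets need not be implemented. An acceptance with $p_t<e^{-\Lambda}$ is already charged as a failure, and we impose a time limit to cover that case.

At each acceptance, estimate $p$ and $S(A)$ from $\mathrm{poly}(d,e^K)$ Gaussian points. By Chebyshev's inequality, $|\hat p/p-1|$ and $\|\hat S-S(A)\|_F$ are at most $e^{-2K}/d$, except with probability $e^{-K}$. Build $\lambda$, $\Delta$, $f$ and the delivery probability from these estimates.

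After normalization, $f$ still satisfies $\|f\|_2^2\le e^K$ and $\|J(f)-2I\|_F\le e^{-K}$. The normalizing constant cancels in every ratio that we use. In the ideal chain, delivered rows still have law exactly $\gamma_A$, and the mean number of rounds is at most $(1+2\varepsilon)v(A)$.

Within Exchange we have $\rho'=1$. Estimate $F_i$ by an average $\hat F_i$ of $T=\lceil e^{3K}\rceil$ values of $f(U\mathbf X)$, redrawing $U$ and the last $M-i$ rows each time. Then
$$\mathbb E_\gamma|\hat F_i-F_i|\le(e^K/T)^{1/2}\le e^{-K}.$$
The clipped probability $\hat a$ computed from these estimates satisfies
$$F_{i-1}|\hat a-a|\le C\big(|\hat F_i-F_i|+|\hat F_{i-1}-F_{i-1}|\big),$$
as one sees by treating the case $|\hat F_{i-1}-F_{i-1}|>F_{i-1}/2$ separately. In the idealized repair, $(x_{<i},x_i')$ has density $F_{i-1}$. Each decision therefore changes with probability at most $Ce^{-K}$.

For extraction, draw $T$ Haar matrices and choose one with probability proportional to its value of $f$. Let $\hat F$ be the average of these values. Given $\mathbf X$, the total variation error is at most $\mathbb E|\hat F/F-1|$. Its average under $F$ is at most $e^{-K}$.

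The error per exchange thus remains $CMe^{-K}$, and the total error remains below $\delta$. The running time is $\mathrm{poly}(d,e^K)=\mathrm{poly}(d)\,(8n/\delta)^{O(\varepsilon^{-3})}$. ∎

## E Proof of Theorem 3.4

**Lemma E.1.** *If $D=\mathrm{KL}(Q\|\gamma)<\infty$, a sealed row with law exactly $Q$ can be produced from an expected number of at most $C(1+D)$ passive samples.*

*Proof.* Let $f=dQ/d\gamma$, $\tau=e^{12}$ and $p_t=\gamma(f>t)\le1/t$. The identity
$$f=\min(f,\tau)+\int_\tau^\infty\mathbf 1\{f>t\}\,dt$$
writes $Q$ as a mixture. Draw a component of this mixture.

For the bounded component, use rejection sampling. If its weight is $w$, this takes $\tau/w$ samples on average, and so contributes $\tau$ to the expected cost.

Otherwise the component is $\gamma_A$ with $A=\{f>t\}$, and it has weight $p_t\,dt$. Put $\ell=\log(1/p_t)\ge12$ and $M=\lceil32\ell\rceil\le33\ell$. For $u$ uniform on the unit sphere of $\mathbb R^M$, define
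$$F(\mathbf X)=\mathbb E_u\mathbf 1_A(\mathbf X^Tu)/p_t.$$
Generate $\mathbf X$ with density $F$ by calling the procedure recursively on the conditional law of each row. Then draw $u$ uniformly subject to $\mathbf X^Tu\in A$, and return $\mathbf X^Tu$. As in the extraction step, this row has law $\gamma_A$.

The recursion contracts relative entropy. Let $r=u^Tu'$ for independent uniform $u,u'$. By (H2), the probability that both $\mathbf X^Tu$ and $\mathbf X^Tu'$ lie in $A$ under $\gamma^M$ is at most $p_t^{2/(1+|r|)}$. With (1), this gives
$$\mathrm{KL}(F\gamma^M\|\gamma^M)\le\log\mathbb EF^2\le\log\mathbb Ee^{2\ell|r|}\le\log2+2\ell^2/M\le\ell/8 .\tag{4}$$
Next, $p\log(1/p)\le2p\log t+t^{-2}$. Hence
$$\int_\tau^\infty p_t\log(1/p_t)\,dt\le2\,\mathbb E[f\log f;\,f>\tau]+1/\tau\le4D+1/\tau .\tag{5}$$
The last step uses $D=\mathbb E[f\log f-f+1]$, whose integrand is nonnegative everywhere and at least $\frac12f\log f$ on $\{f>\tau\}$.

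Charge one unit for each sample and each call. Suppose that calls beyond depth $j$ are answered exactly, and for free, by an oracle. We claim that the expected cost is at most $a+bD$, where $a=2\tau$ and $b=264a$. By induction on $j$, the chain rule for relative entropy, (4) and (5), the cost is at most
$$1+\tau+(33a+b/8)(4D+1/\tau)=\tau+133+bD\le a+bD .$$

The expected number of calls at a given depth does not depend on the cutoff, once the cutoff is beyond that depth. These expectations are therefore summable, and the probability of reaching the oracle tends to zero as $j\to\infty$. The procedure without an oracle thus terminates almost surely, returns law $Q$, and obeys the same cost bound. ∎

**Online learners.** Run the learner on synthetic covariates. Replace each accepted point by a row with law $\gamma_{A_t}$ from Lemma E.1. With $p_t=\gamma(A_t)$, the expected cost is at most
$$C\,\mathbb E\sum_tp_t\big(1+\log(1/p_t)\big).$$
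Since $\mathbb E\sum_tp_t\le k$ and $p\log(1/p)\le p\log(n/k)+k/n$, this is at most $Ck\log(en/k)$.

**Pool learners.** Let $z_t$ be the $t$-th selected covariate and $y_t$ its label. Given the seed, the pool and the earlier labels, the law of $y_t$ depends only on $z_t$. By Bayes' rule, the conditional law of the seed and pool given $(z_{\le t},y_{\le t})$ does not depend on $(\beta,\sigma)$. It equals their conditional law given $z_{\le t}$ in the experiment where the learner is fed the fixed numbers $y_1,\dots,y_t$.

In particular, the conditional law $Q_t$ of $z_t$ given $(z_{<t},y_{<t})$ is known to the simulator. In the experiment with fixed labels, $(z_1,\dots,z_k)$ is one of at most $n^k$ ordered tuples of distinct pool points. By a union bound, its density satisfies
$$\prod_{t\le k}\frac{dQ_t}{d\gamma}(z_t)\le n^k .$$
Taking logarithms and expectations in the original experiment gives $\mathbb E\sum_t\mathrm{KL}(Q_t\|\gamma)\le k\log n$.

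The simulator draws each $(z_t,y_t)$ by Lemma E.1, and finally draws the seed and pool from their conditional law. Its expected cost is at most $Ck\log(en)$. ∎

## F Proofs of the Lower Bounds

**Proof of Theorem 4.1.** For any two parameter values, the total variation distance in the simulated experiment is at most the distance in the passive experiment, plus $o(1)$. Let $G(t)=2\Phi(\sqrt t/2)-1$, where $\Phi$ is the normal distribution function. The function $G$ is concave and strictly increasing.

First take $\beta=0$, and compare $\sigma^2=1$ with $\sigma^2=1+k^{-1/2}$. The covariates carry no information. By the central limit theorem for the log-likelihood ratio, the distance based on $j$ labels tends to $G(c/2)$ when $j/k\to c$. This distance is monotone in $j$, so $m\ge(1-o(1))k$.

Now suppose $v=v(A)>1$, and let $w$ be a top unit eigenvector of $S(A)$. Take $\sigma=1$, and compare $\beta=0$ with $\beta=w/\sqrt{kv}$. In either experiment the distance is
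$$\mathbb E\,G\Big(\frac1{kv}\sum_i(w^TX^i)^2\Big).$$
Hölder's inequality gives $\mathbb E_{\gamma_A}(w^TX)^4\le C\log^2(e/\gamma(A))=o(k)$. For $k$ draws from $\gamma_A$, the argument of $G$ therefore tends to $1$ in probability, and the distance tends to $G(1)$. For $m$ passive samples, Jensen's inequality bounds the distance by $G(m/(kv))$. Hence $m\ge(1-o(1))vk$. ∎

**Proof of Proposition 4.3.** Let the learner use $A=\{x:x_1=\dots=x_j=1\}$, and let $d\to\infty$. By Chebyshev's inequality, it labels at least $k/2$ distinct points of $A$ with probability at least $3/4-o(1)$.

With probability $1-o(1)$, every sign pattern occurs among the columns of the $m\times d$ passive design $\mathbf X$. On this event, $\mathbf X^Tu\in\{\pm1\}^d$ forces $\|u\|_1=\|u\|_2=1$. The only sign vectors in the row span are then the rows and their negatives. The expected number of rows and negated rows in $A$ is $2mk/n$. If $m\le n/10$, the span therefore contains $k/2$ points of $A$ with probability at most $2/5+o(1)$.

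Fix a large $d$, take $\sigma=1$ and $\beta\sim\mathcal N(0,R^2I)$, and let $R\to\infty$. With probability tending to one, all of the learner's labels are within $\sqrt R$ of their means. For a sign vector $x$ outside the row span, $x^T\beta$ given the passive data is Gaussian with standard deviation of order $R$. There are finitely many such vectors and designs, so the probability that the simulator labels any of them within $\sqrt R$ tends to zero.

Consider the event that the output contains $k/2$ distinct points of $A$, each labeled within $\sqrt R$ of its mean. In the limit it has probability at least $3/4-o(1)$ for the learner and at most $2/5+o(1)$ for the simulator. The difference exceeds $1/4$. ∎
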